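\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\past}{\mathsf{P}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\con}{\,\|\,}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\TG}{\mathit{TG}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\com}{\mathsf{comb}}
\newcommand{\Trec}{\mathcal{T}_{\mathsf{rec}}}
\newcommand{\Mhat}{\hat{\mathcal{M}}}
\newcommand{\MZ}{\mathcal{M}_{\mathbb{Z}}}
\newcommand{\MK}{\mathcal{M}_{K^{\#}}}
\newcommand{\OL}{\mathcal{OL}\mathsf{trReLU}\text{-GNN}}
\newcommand{\PTLK}{\mathsf{PTL}_{\past,\Y}{\times}\mathsf{K}}
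\newcommand{\PTLKc}{\mathsf{PTL}_{\past,\Y}{\times}K^{\#}}
\newcommand{\PTLSKc}{\mathsf{PTL}_{\past,\Y,\mathsf{S}}{\times}K^{\#}}
\newcommand{\PTLMP}{\mathsf{PTL}_{\past,\Y}{\times}(\mathcal{L}\text{-}\mathsf{MP}^2)}

\title{The Logical Expressiveness of Recursive Temporal GNNs\\ via In-Place Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Logic has become a standard tool for describing what graph neural networks (GNNs) can compute. For graphs that change over time, S\"alzer, Wa{\l}\k{e}ga, and Lange proved that recursive temporal GNNs express every formula of the product of past temporal logic with the modal logic $\mathsf{K}$. Their network maintains three blocks of truth values, for the present, the previous snapshot, and the whole past, and moves data between them. In this paper, we give a simpler proof of their theorem. We keep one bit per subformula and let each layer overwrite one bit. The subformulas are ordered so that a temporal formula is updated \emph{before} its argument and any other formula \emph{after} its arguments. Correctness then follows from a single invariant, and no earlier expressiveness result is used. Counting modalities and the operator \emph{since} each need just one more update rule.
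\end{abstract}

\section{Introduction}

Translations from logic to neural networks show which properties an architecture can detect on inputs of every size. For \emph{graph neural networks} (GNNs), the basic result of this kind is due to Barcel\'o et al.~\cite{Barcelo20}. They give each subformula of a modal formula its own entry in the node embeddings, and compute these entries from the atoms upwards. The same method has since been applied to much richer modal logics~\cite{Nunn24,Benedikt24}.

\emph{Temporal GNNs} (TGNNs) work on sequences of graphs. A \emph{recursive} TGNN runs one fixed GNN on each graph in turn, and the embedding a node receives in one run is part of its input in the next. The main theorem of S\"alzer, Wa{\l}\k{e}ga, and Lange~\cite[Theorem~1]{SWL25} says that these networks express all of $\PTLK$, a logic in which ``some neighbour'', ``yesterday'', and ``at some earlier time'' can be nested freely. Their proof also proceeds from the atoms upwards. In that order, the new value of a formula $\alpha$ is computed while its old value is still needed for ``yesterday $\alpha$''. Old values must therefore be stored elsewhere, and much of the proof is spent on maintaining this store.

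\paragraph{Our contribution.}
We show that the store can be dropped if the order of evaluation is changed. Temporal subformulas are evaluated first, from the outside in, while the old values they need are still in place. The other subformulas follow from the inside out. This gives the following.
\begin{itemize}
\item A short, self-contained proof of the theorem of S\"alzer et al.\ at full strength (Theorem~\ref{thm:main}). For a formula with $m$ subformulas, a node passes $m$ bits from one snapshot to the next, instead of $2m$.
\item A proof of their two results on counting logics~\cite[Theorem~2]{SWL25} by one additional update rule, without appeal to results on static GNNs. A second rule adds the operator \emph{since} (Theorem~\ref{thm:ext}).
\end{itemize}

\section{Related work}

\paragraph{Temporal GNNs.}
TGNN architectures have been compared with each other~\cite{GR22} and with temporal Weisfeiler--Leman tests~\cite{Souza22,WR25}. The link to product logics~\cite{GKWZ03} is due to S\"alzer et al.~\cite{SWL25}, from whom we take the definitions and the statement to be proved. Theirs is the closest earlier work and the only earlier proof of the theorem that we know. Like them, we keep truth values in the recurrent state and handle one subformula per layer. We compare the two proofs in Section~\ref{sec:main}.

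\paragraph{Logical expressiveness of static GNNs.}
Our update rules for $\neg$, $\land$, and $\Diamond$ are those of Barcel\'o et al.~\cite{Barcelo20}, and our rule for linear inequalities is that of Nunn et al.~\cite{Nunn24}. Benedikt et al.~\cite{Benedikt24} study closely related logics with Presburger quantifiers. Kuusisto and Lutz~\cite{KL26} survey the area.

\paragraph{Evaluating past-time formulas.}
It is classical that past-time formulas can be evaluated from the current input and the preceding truth values of their subformulas. This is the basis of Chomicki's method for temporal integrity constraints~\cite{Chomicki95}, of the monitors of Havelund and Ro\c{s}u~\cite{HR02}, who also reduce the number of stored bits, and of the sequential networks of Ulus~\cite{Ulus19}. Alsmann et al.~\cite{ANL26} use such recurrences to translate formulas over words into state space models. Saving a copy by reading a delayed variable before it is overwritten is likewise a known device, used in compiling synchronous data-flow programs~\cite{BCHP08}. We claim none of these ideas. Our observation is that the layers of a recursive TGNN can carry out such a schedule at all nodes at once, and that this removes most of the correctness proof.

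\section{Notation}

We write $\x \con \y$ for the concatenation of two vectors and $\boldsymbol{0}$ for a zero vector. The \emph{truncated ReLU} is $\sigma(z)=\max(0,\min(1,z))$, applied to vectors entrywise. Note that $\sigma(0)=0$ and $\sigma(1)=1$.

A \emph{graph} $G=(V,E,\lambda)$ has a finite node set $V$, a set $E$ of undirected edges, and a labelling $\lambda\colon V\to\R^d$. Fix a number $k$ of \emph{colours}. A (coloured) \emph{temporal graph} is a sequence $\TG=(G_1,t_1),\dots,(G_n,t_n)$ with real timestamps $t_1<\dots<t_n$, whose \emph{snapshots} $G_j=(V,E_j,\lambda_j)$ share one node set and have labellings $\lambda_j\colon V\to\{0,1\}^k$. Edges and colours may change arbitrarily between snapshots. We let $N_j(v)=\{u\mid\{v,u\}\in E_j\}$.

\section{Message-passing GNNs and recursive TGNNs}

A \emph{feedforward neural network} (FNN) is a composition of layers $\x\mapsto\sigma(W\x+\boldsymbol{b})$ with rational $W$ and $\boldsymbol{b}$.

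\begin{definition}
A \emph{message-passing GNN} (MPNN) of the class $\Mhat$ is a sequence $M=(\com^1,\dots,\com^L)$ of FNNs of matching dimensions, one for each of its $L$ \emph{layers}. On a graph $G=(V,E,\lambda)$ it computes the embeddings
\[
\h_v^{(0)}=\lambda(v),\qquad
\h_v^{(i)}=\com^i\Bigl(\h_v^{(i-1)},\ \sum_{u:\{v,u\}\in E}\h_u^{(i-1)}\Bigr)\quad(1\le i\le L).
\]
The subclass $\MZ\subseteq\Mhat$ consists of the MPNNs in which each $\com^i(\x,\y)$ has the form $\sigma(C_i\x+A_i\y+\boldsymbol{b}_i)$ with integer $C_i$, $A_i$, and $\boldsymbol{b}_i$.
\end{definition}

\begin{definition}
Let $\mathcal{M}$ be a class of MPNNs. A \emph{recursive TGNN} of the class $\Trec[\mathcal{M}]$ is a pair $T=(M,\out)$. Here $M\in\mathcal{M}$ has, for some $m$ and $L$, input dimension $k+m$, output dimension $m$, and $L$ layers, and $\out\colon\R^m\to\R$ is a one-layer FNN. Given $\TG$, the MPNN $M$ is run on $(V,E_j)$ for $j=1,\dots,n$ in turn. The $j$th run computes embeddings $\h_v^{(i)}(t_j)$ from the labels
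\[
\h_v^{(0)}(t_1)=\lambda_1(v)\con\boldsymbol{0},\qquad
\h_v^{(0)}(t_j)=\lambda_j(v)\con\h_v^{(L)}(t_{j-1})\quad(j>1).
\]
The result is $T(\TG,v)=\out(\h_v^{(L)}(t_n))$, and it is required to be $0$ or $1$.
\end{definition}

\section{Logical expressiveness and the product logic}

\begin{definition}
The formulas of $\PTLK$ are generated by
\[
\varphi::=c_r\mid\neg\varphi\mid\varphi\land\varphi\mid\Diamond\varphi\mid\Y\varphi\mid\past\varphi\qquad(1\le r\le k).
\]
They are evaluated at pairs $(v,t_j)$ in a temporal graph $\TG$. Boolean connectives have their usual meaning, and
\begin{align*}
\TG,(v,t_j)&\models c_r &&\text{iff}\quad \lambda_j(v)_r=1,\\
\TG,(v,t_j)&\models\Diamond\alpha &&\text{iff}\quad \TG,(u,t_j)\models\alpha\text{ for some }u\in N_j(v),\\
\TG,(v,t_j)&\models\Y\alpha &&\text{iff}\quad j>1\text{ and }\TG,(v,t_{j-1})\models\alpha,\\
\TG,(v,t_j)&\models\past\alpha &&\text{iff}\quad \TG,(v,t_p)\models\alpha\text{ for some }1\le p<j.
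\end{align*}
\end{definition}

The \emph{arguments} of a formula are its immediate subformulas. We call a formula \emph{temporal} if its outermost operator is $\Y$ or $\past$. Thus $\Y\Diamond c_1$ is temporal and $\Diamond\Y c_1$ is not.

\begin{definition}
A TGNN $T$ \emph{expresses} $\varphi$ if, for every temporal graph $\TG$ of any length $n$ and every node $v$, we have $T(\TG,v)=1$ exactly when $\TG,(v,t_n)\models\varphi$. For a logic $\mathcal{L}$ and a class $\mathcal{T}$ of TGNNs, $\mathcal{L}\le\mathcal{T}$ means that each formula of $\mathcal{L}$ is expressed by some $T\in\mathcal{T}$.
\end{definition}

\section{Logical expressiveness of recursive TGNNs}
\label{sec:main}

We now give the full proof of the main theorem.

\begin{theorem}[{\cite[Theorem~1]{SWL25}}]
\label{thm:main}
$\PTLK\le\Trec[\Mhat]$.
\end{theorem}

\begin{proof}
Given $\varphi$, list its subformulas as $\varphi_1,\dots,\varphi_m$: first the temporal ones from longest to shortest, then the others from shortest to longest, with ties broken arbitrarily. Since a formula is longer than its arguments,
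\begin{equation}
\text{temporal formulas precede their arguments, and all others follow theirs.}
\label{eq:order}
\end{equation}

\emph{The network.}
An embedding $\x$ consists of colour entries $x_1,\dots,x_k$ followed by \emph{registers} $x_{\varphi_1},\dots,x_{\varphi_m}$. The sum $\y$ of the neighbours' embeddings is indexed in the same way. Layer $i$ of $M$ overwrites $x_{\varphi_i}$ with $\sigma(f_{\varphi_i}(\x,\y))$, where $f$ is given by the table below. It applies $\sigma$ to every other entry, which leaves bits unchanged. Layer $m$ omits the colour entries from its output. Each $f_\psi$ is affine with integer coefficients, so $M\in\MZ\subseteq\Mhat$. Let $\out(\x)=\sigma(x_\varphi)$ and $T=(M,\out)$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\qquad}l@{\qquad}l}
\toprule
\psi & f_\psi(\x,\y) & [\psi]_j(v)\text{ is $\sigma$ of}\\
\midrule
c_r & x_r & \lambda_j(v)_r\\
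\neg\alpha & 1-x_\alpha & 1-[\alpha]_j(v)\\
\alpha\land\beta & x_\alpha+x_\beta-1 & [\alpha]_j(v)+[\beta]_j(v)-1\\
\Diamond\alpha & y_\alpha & \sum_{u\in N_j(v)}[\alpha]_j(u)\\
\midrule
\Y\alpha & x_\alpha & [\alpha]_{j-1}(v)\\
\past\alpha & x_\alpha+x_{\past\alpha} & [\alpha]_{j-1}(v)+[\past\alpha]_{j-1}(v)\\
\bottomrule
\end{array}
\]

\emph{Correctness.}
Fix $\TG$. Let $[\psi]_j(v)\in\{0,1\}$ be the truth value of $\psi$ at $(v,t_j)$, and put $[\psi]_0(v)=0$ for every $\psi$. For $1\le j\le n$, the right-hand column restates the semantics. In particular, $\Y\alpha$ and $\past\alpha$ are false at $t_1$, and for $j>1$ the formula $\past\alpha$ holds at $t_j$ exactly when $\alpha$ or $\past\alpha$ holds at $t_{j-1}$. We claim that, for $1\le j\le n$, $0\le i\le m$, and all nodes $v$, the registers of $\h_v^{(i)}(t_j)$ contain
\begin{equation}
[\varphi_1]_j(v),\ \dots,\ [\varphi_i]_j(v),\quad
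[\varphi_{i+1}]_{j-1}(v),\ \dots,\ [\varphi_m]_{j-1}(v).
\label{eq:inv}
\end{equation}

We use induction along the computation. The claim holds for $(j,i)=(1,0)$ because the registers start at $0$. The claim for $(j+1,0)$ is the claim for $(j,m)$, because the registers are handed on unchanged. Now assume it for $(j,i-1)$ and apply~\eqref{eq:order}. If $\varphi_i$ is temporal, its own register and that of its argument still hold their values for $j-1$. Otherwise, the registers of its arguments already hold their values for $j$, at every node. The colour entries at $v$ are still $\lambda_j(v)$. In each case $f_{\varphi_i}(\x,\y)$ therefore equals the expression in the right-hand column. So layer $i$ writes $[\varphi_i]_j(v)$ and changes no other register, which is the claim for $(j,i)$.

Taking $(j,i)=(n,m)$ gives $T(\TG,v)=[\varphi]_n(v)$.
\end{proof}

For example, the four layers for $\varphi=\Y\Diamond\Y c_1$ perform, in this order, the assignments
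\[
x_{\varphi}:=x_{\Diamond\Y c_1},\qquad
x_{\Y c_1}:=x_{c_1},\qquad
x_{c_1}:=x_1,\qquad
x_{\Diamond\Y c_1}:=\sigma(y_{\Y c_1}).
\]
The first two read values left by the previous snapshot. The third reads the current colour, and the fourth sends the fresh value of $\Y c_1$ along the current edges, ready for the first layer to read at the next snapshot.

\paragraph{Comparison with the original proof.}
The proof in~\cite[Appendix~B.1]{SWL25} uses three entries per subformula, holding its present value, its previous value, and the disjunction of its earlier values. An extra layer shifts information between these blocks.\footnote{As printed, that layer builds the new third block from the old second and third blocks, so the third block lags by one snapshot. Using the first and third blocks repairs this.} Three invariants are proved simultaneously, the subformula induction is carried out separately for the first and for later snapshots, and two further observations describe how entries are preserved and shifted. Here there is one entry per subformula and no shift layer. The invariant~\eqref{eq:inv} describes all registers at every moment, so nothing about preservation or shifting remains to be proved, and the same induction step serves every snapshot.

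\medskip

The induction uses only the order~\eqref{eq:order} and the agreement of the last two columns of the table. Further operators can thus be treated by adding rows. Let $\PTLSKc$ extend $\PTLK$ by linear inequalities over truth values and neighbour counts, and by the operator \emph{since}. Appendix~\ref{app:defs} defines this logic, together with the other logics and classes in the next statement. The two consequences stated there form Theorem~2 of~\cite{SWL25}.

\begin{theorem}
\label{thm:ext}
$\PTLSKc\le\Trec[\MZ]$. In particular,
\[
\PTLKc\le\Trec[\MK]\qquad\text{and}\qquad\PTLMP\le\Trec[\OL].
\]
\end{theorem}

\begin{proof}[Proof sketch]
An inequality $z\le d$ between integers has truth value $\sigma(d+1-z)$, which gives a row of the non-temporal kind. The value of $\alpha\since\beta$ is a threshold function of the preceding values of $\alpha$, $\beta$, and $\alpha\since\beta$, which gives a row of the temporal kind. Appendix~\ref{app:proofs} has the details.
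\end{proof}

\section{Conclusion}

A recursive TGNN can evaluate a formula of $\PTLK$ with one register per subformula, overwritten once per snapshot. The difference between temporal and other operators lies in whether their arguments are read before or after being updated. This gives the results of S\"alzer et al.\ on translating product logics into recursive TGNNs from one ordering, one table, and one invariant.

\paragraph{Limitations.}
Theorem~\ref{thm:main} and the two consequences in Theorem~\ref{thm:ext} are known; our contribution to them is the proof. The number of layers is linear in the number of subformulas, as in~\cite{SWL25}. We give no upper bound on the expressive power of recursive TGNNs, and we do not revisit the results of~\cite{SWL25} on time-and-graph and global TGNNs.

\appendix

\section{Omitted definitions}
\label{app:defs}

These definitions are needed only for Theorem~\ref{thm:ext}.

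\subsection{Product logics with counting}

The logic $\PTLSKc$ adds two formation rules to $\PTLK$. The first forms inequalities
\[
\theta\;=\;\Bigl(\,\sum_r a_r\cdot 1_{\alpha_r}+\sum_s b_s\cdot\#\beta_s\le d\,\Bigr),
\]
where the sums are finite and possibly empty, $a_r,b_s,d\in\mathbb{Z}$, and the arguments $\alpha_r,\beta_s$ are formulas. At $(v,t_j)$, the term $1_\alpha$ denotes the truth value of $\alpha$, and $\#\beta$ denotes the number of $u\in N_j(v)$ such that $\beta$ holds at $(u,t_j)$.

The second rule forms $\alpha\since\beta$. This holds at $(v,t_j)$ if there is $1\le p<j$ such that $\beta$ holds at $(v,t_p)$ and $\alpha$ holds at $(v,t_q)$ for all $p<q<j$. The non-strict version of \emph{since} is definable as $\beta\lor(\alpha\land(\alpha\since\beta))$.

The logic $\PTLKc$ of~\cite{SWL25} is the fragment without $\mathsf{S}$. The logic $\PTLMP$ of~\cite{SWL25} is built from colours, $\top$, $\neg$, $\land$, $\Y$, $\past$, and inequalities $\sum_s b_s\cdot\#\beta_s\le d$ with rational $b_s$ and $d$.

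\subsection{The corresponding classes of MPNNs}

The class $\MK$ of Nunn et al.~\cite[Definition~1]{Nunn24} uses sum aggregation and combination functions $\sigma(C\x+A\y+\boldsymbol{b})$ with integer parameters. On undirected graphs, the class $\OL$ of Benedikt et al.~\cite{Benedikt24} has layers of the same form with rational parameters. Hence $\MZ=\MK\subseteq\OL$.

\section{Omitted proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Regard $\alpha\since\beta$ as temporal and inequalities $\theta$ as non-temporal, and order the subformulas as in the proof of Theorem~\ref{thm:main}. Then~\eqref{eq:order} still holds. Extend the middle column of the table by the integer affine functions
\[
f_\theta=d+1-\sum_r a_r x_{\alpha_r}-\sum_s b_s y_{\beta_s},
\qquad
f_{\alpha\since\beta}=2x_\beta+x_\alpha+x_{\alpha\since\beta}-1,
\]
and the right-hand column by the identities, for $1\le j\le n$,
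\begin{align*}
[\theta]_j(v)&=\sigma\Bigl(d+1-\sum_r a_r[\alpha_r]_j(v)-\sum_s b_s\sum_{u\in N_j(v)}[\beta_s]_j(u)\Bigr),\\
[\alpha\since\beta]_j(v)&=\sigma\bigl(2[\beta]_{j-1}(v)+[\alpha]_{j-1}(v)+[\alpha\since\beta]_{j-1}(v)-1\bigr).
\end{align*}
The first holds because, for an integer $z$, the value $\sigma(d+1-z)$ is $1$ if $z\le d$ and $0$ otherwise. In the second, both sides are $0$ for $j=1$. For $j>1$, both sides are $1$ if $\beta$ or $\alpha\land(\alpha\since\beta)$ holds at $(v,t_{j-1})$, and $0$ otherwise.

As before, the non-temporal row uses only the values of its arguments for $j$, and the temporal row uses only its own value and those of its arguments for $j-1$. The induction for~\eqref{eq:inv} therefore applies unchanged and yields $\PTLSKc\le\Trec[\MZ]$.

Finally, $\PTLKc$ is a fragment of $\PTLSKc$. A formula of $\PTLMP$ becomes an equivalent formula of $\PTLSKc$ once we multiply each inequality by a positive common denominator of its coefficients and replace $\top$ by the inequality with empty sums and $d=0$. Both consequences now follow from $\MZ=\MK\subseteq\OL$.
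\end{proof}

\end{document}
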